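# A short stability proof for bilateral delay compensation of a 2-D reaction-diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chen, Qi and Du designed a backstepping controller for a reaction-diffusion equation on a rectangle, actuated on two opposite sides with a common constant delay. For compatible initial data, their main theorem asserts well-posedness and exponential stability, in $L^2$ for the plant and in $H^1$ for the actuator states. This paper gives a short, self-contained proof. The history terms of their control law carry a sign error in the arXiv text. We prove the theorem for the corrected law and show that it fails for the printed one. The corrected law is the delay-free feedback applied to the predicted state. As a result, the proof needs only one Volterra transformation and one energy inequality for the heat equation, used twice. It also gives the optimal decay rate and requires no boundary conditions on the initial plant state.

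**Key words:** 2-D reaction-diffusion; Input delay; Backstepping; Predictor feedback; Bilateral boundary control.

## 1 Introduction

Reaction-diffusion equations model temperatures, concentrations and populations that spread and grow at the same time. When growth dominates, feedback is needed, and a delay in the actuator can defeat a feedback that would otherwise work.

The classical remedy is to apply the nominal feedback to a prediction of the state [2,3]. Krstic [4] obtained such a compensator for a boundary-controlled 1-D reaction-diffusion equation by backstepping. Prieur and Trélat [5] instead predict finitely many modes. Feng [6] treats regular linear systems without a Lyapunov functional, assuming an admissible control operator and measuring the input history in $L^2$. For parabolic equations with finitely many interior actuators, Kunisch and Rodrigues [7, Lemma 4.1] record the principle that the predictor loop coincides with the nominal loop after one delay interval. We use the same principle.

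Bilateral backstepping, in which both ends of an interval are actuated, is due to Vazquez and Krstic [8]. The Volterra transformation below and its explicit kernel are theirs. Liu and Xie [9] carried the design to symmetric domains of higher dimension.

In two dimensions, input delay was compensated on a cylindrical surface in [10], and on a rectangle with bilateral actuation by Guan, Chen, Qi and Du [1]. The difficult part of [1, Theorem 1] is the $H^1$ estimate of the actuator states, because the plant state is only in $L^2$ and the control kernels are singular. The argument in [1], the only one we know of, transforms both actuator states and inverts these transformations. It then builds a Lyapunov functional and uses eleven kernel inequalities to compare norms.

In this paper those steps are replaced by one observation. The difference between the applied boundary value and the nominal feedback is $H^1$ in time away from $t=0$, and it vanishes from $t=\tau$ on. Starting the target heat equation at $t=\tau/2$, with this difference as boundary datum, therefore gives the required regularity at $t=\tau$. The tools used are classical: a lifting of boundary data [11] and a time-weighted energy estimate.

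The contributions are the following.

- We prove [1, Theorem 1], with the sign of the history terms corrected, for all side lengths, reaction coefficients $\lambda>0$ and delays $\tau>0$. No result of the cited papers is assumed.
- The proof gives the optimal decay rate and uses only the last of the three compatibility conditions in [1].
- We show that the sign correction is necessary, already for the parameters simulated in [1].

Section 2 describes the system and the controller. Section 3 proves stability. Section 4 gives the counterexample for the printed signs, and Section 5 concludes. Equation numbers quoted from [1] refer to its arXiv version.

**Notation 1.** Let $\mathcal D_1=(-L,L)\times(-l,l)$, $\mathcal D_2=(-L,L)\times(0,\tau)$, $X=L^2(\mathcal D_1)$ and $Y=L^2(-L,L)^2$. Unmarked norms are $L^2$ norms. We use the orthonormal bases
$$\varphi_n(x)=L^{-1/2}\sin\big(a_n(x+L)\big),\qquad \phi_m(y)=l^{-1/2}\sin\big(b_m(y+l)\big),\qquad n,m\ge1,$$
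where $a_n=\frac{n\pi}{2L}$ and $b_m=\frac{m\pi}{2l}$. Put $\mu_{nm}=a_n^2+b_m^2$ and $\mu=\mu_{11}$. For $f\in X$ and $g=(g_1,g_2)\in Y$, write
$$f_n(y)=\int_{-L}^L f\varphi_n\,dx,\qquad f_{nm}=\int_{-l}^l f_n\phi_m\,dy,\qquad g_{in}=\int_{-L}^L g_i\varphi_n\,dx.$$
Unless stated otherwise, constants $C$ depend only on $L,l,\lambda,\tau$.

## 2 Controller design

### 2.1 Problem description

For $\lambda,\tau>0$, the plant and its two delay lines are
$$u_t=u_{xx}+u_{yy}+\lambda u\quad\text{in }\mathcal D_1,\qquad u(\cdot,\cdot,0)=u_0,\tag{1}$$
$$u(\pm L,y,t)=0,\qquad u(x,l,t)=v_1(x,0,t),\qquad u(x,-l,t)=v_2(x,0,t),\tag{2}$$
$$\partial_tv_i=\partial_sv_i\quad\text{in }\mathcal D_2,\qquad v_i(x,\tau,t)=U_i(x,t),\qquad v_i(\cdot,\cdot,0)=v_{i0}.\tag{3}$$
Write $v=(v_1,v_2)$, $v_0=(v_{10},v_{20})$ and $U=(U_1,U_2)$. The transport equations (3) say that $v$ is a moving window on a single $Y$-valued signal $g$:
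$$v(\cdot,s,t)=g(t+s),\qquad g(s)=v_0(\cdot,s)\ \ (0\le s\le\tau),\qquad g(t+\tau)=U(\cdot,t)\ \ (t\ge0).\tag{4}$$

The data $v_{i0}$ need not vanish at $x=\pm L$, so we impose the lateral boundary condition through the sine expansion in $x$. Let $Z$ consist of those $f\in X$ for which every $f_n$ lies in $H^2(-l,l)$ and the series
$$\Delta f=\sum_n(f_n''-a_n^2f_n)\varphi_n,\qquad \Gamma f=\sum_n\big(f_n(l),f_n(-l)\big)\varphi_n\tag{5}$$
converge in $X$ and $Y$, respectively. Every $f\in H^2(\mathcal D_1)$ vanishing at $x=\pm L$ belongs to $Z$. For such $f$, (5) gives the usual Laplacian and the traces at $y=\pm l$.

**Definition 1.** Let $\kappa\in\mathbb R$, let $J$ be a closed interval with left endpoint $t_0$, and let $g\in C(J;Y)$. A function $u\in C(J;X)$ *solves $\Sigma(\kappa,g)$ on $J$* if it is $H^1$ with values in $X$ on every compact subinterval of $J\setminus\{t_0\}$ and, for almost every $t$,
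$$u(t)\in Z,\qquad u_t=\Delta u+\kappa u,\qquad \Gamma u=g.\tag{6}$$
A *solution of* (1)–(3) is a solution of $\Sigma(\lambda,g)$ on $[0,\infty)$ with $u(0)=u_0$ and with $g$ as in (4).

Two integrations by parts in $y$ show that every solution of $\Sigma(\kappa,g)$ satisfies
$$\dot u_{nm}=(\kappa-\mu_{nm})u_{nm}-\phi_m'(l)\,g_{1n}+\phi_m'(-l)\,g_{2n}.\tag{7}$$
In particular, $u$ is determined by $u(t_0)$ and $g$.

### 2.2 The backstepping transformation

The Bessel kernel of [8], which is also the kernel of [1], is the entire function
$$p(y,\xi)=-\sum_{j\ge0}\Big(\frac\lambda4\Big)^{j+1}\frac{(y+\xi)^{j+1}(y-\xi)^j}{j!\,(j+1)!}.\tag{8}$$
Termwise differentiation and substitution give
$$p_{yy}-p_{\xi\xi}=\lambda p,\qquad p(y,y)=-\tfrac\lambda2y,\qquad p(y,-y)=0.\tag{9}$$
On $L^2(-l,l)$, and on $X$ with $x$ as a parameter, define
$$T=I-P,\qquad (Pf)(y)=\int_{-y}^yp(y,\xi)f(\xi)\,d\xi.\tag{10}$$
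The delay-free feedback is the bounded operator $K:X\to Y$ given by
$$(Kf)_i(x)=\int_{-l}^lk_i(\xi)f(x,\xi)\,d\xi,\qquad k_1=p(l,\cdot),\quad k_2=-p(-l,\cdot).\tag{11}$$
With $k_{im}=\int_{-l}^l k_i\phi_m\,d\xi$, the control kernels of [1] are
$$\gamma_i(x,\theta,s,\xi)=\sum_{n,m}e^{(\lambda-\mu_{nm})s}k_{im}\,\varphi_n(x)\varphi_n(\theta)\phi_m(\xi).\tag{12}$$
For each $s>0$, this series converges uniformly with all its derivatives. The control law is, for $i=1,2$,
$$\begin{aligned}U_i(x,t)={}&\int_{-L}^L\int_{-l}^l\gamma_i(x,\theta,\tau,\xi)\,u(\theta,\xi,t)\,d\xi\,d\theta\\&-\int_0^\tau\int_{-L}^L\partial_\xi\gamma_i(x,\theta,\tau-s,l)\,v_1(\theta,s,t)\,d\theta\,ds\\&+\int_0^\tau\int_{-L}^L\partial_\xi\gamma_i(x,\theta,\tau-s,-l)\,v_2(\theta,s,t)\,d\theta\,ds.\end{aligned}\tag{13}$$

**Remark 1.** After the substitution $r=t+s-\tau$, (13) is [1, (49)–(50)], except that the last two terms are printed there with the opposite signs. The signs in (13) are those of the boundary terms in (7). Section 4 shows that the theorem is false with the printed signs.

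### 2.3 Inverse transformation

No formula for the inverse kernel is needed.

**Lemma 1.** *The operator $T$ is boundedly invertible on $L^2(-l,l)$ and on $X$. A function $u$ solves $\Sigma(\lambda,g)$ on $J$ if and only if $Tu$ solves $\Sigma(0,g-Ku)$ on $J$.*

**Proof.** Let $M=\max_{[-l,l]^2}|p|$. By induction,
$$|P^{j+1}f(y)|\le M\|f\|_{L^1}\frac{(2M|y|)^j}{j!},$$
so $T^{-1}=\sum_{j\ge0}P^j$ converges in operator norm. By Leibniz's rule, $P$ maps $L^2$ into $H^1$ and $H^1$ into $H^2$. Since $f=Tf+Pf$, it follows that $f\in H^2(-l,l)$ if and only if $Tf\in H^2(-l,l)$.

For such $f$, differentiate $Pf$ twice and integrate $P(f'')$ by parts twice. This gives
$$(Pf)''-P(f'')=2f(y)\frac{d}{dy}p(y,y)+2f(-y)\frac{d}{dy}p(y,-y)+\int_{-y}^y(p_{yy}-p_{\xi\xi})f\,d\xi.$$
By (9) the right side is $-\lambda Tf$, so $(Tf)''=T(f''+\lambda f)$.

Now let $f\in X$. Apply this identity to each $f_n$, and evaluate (10) at $y=\pm l$. We find that $f\in Z$ if and only if $Tf\in Z$, and that in this case
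$$\Delta Tf=T(\Delta f+\lambda f),\qquad \Gamma Tf=\Gamma f-Kf.\tag{14}$$
The lemma follows, since $T$ and $T^{-1}$ preserve regularity in time. ∎

## 3 Stability analysis

**Theorem 1.** *Let $L,l,\lambda,\tau>0$. Suppose that $(u_0,v_{10},v_{20})\in L^2(\mathcal D_1)\times H^1(\mathcal D_2)\times H^1(\mathcal D_2)$ satisfies*
$$v_{i0}(\cdot,\tau)=U_i(\cdot,0),\qquad i=1,2,\tag{15}$$
*where $U_i(\cdot,0)$ is (13) evaluated on the initial data. Then the closed-loop system (1)–(3), (13) has a unique solution. It satisfies $v_i\in C([0,\infty);H^1(\mathcal D_2))$ and, for all $t\ge0$,*
$$\|u(t)\|^2+\|v_1(t)\|_{H^1}^2+\|v_2(t)\|_{H^1}^2\le\alpha_1e^{-\beta_1t}\big(\|u_0\|^2+\|v_{10}\|_{H^1}^2+\|v_{20}\|_{H^1}^2\big).\tag{16}$$
*Here $\alpha_1$ depends only on $L,l,\lambda,\tau$, and*
$$\beta_1=2\mu=\frac{\pi^2}{2L^2}+\frac{\pi^2}{2l^2}.$$
*No larger $\beta_1$ is possible.*

The further conditions [1, (59)–(60)] on the boundary values of $u_0$ are not required.

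We first identify (13) as a predictor and prove an estimate for the heat equation. We then construct the solution and read off its decay.

**Lemma 2.** *Let $u$ solve $\Sigma(\lambda,g)$ on $[t,t+\tau]$, and let $v(\cdot,s,t)=g(t+s)$. Then the $s$-integrals in (13) converge absolutely in $L^2(-L,L)$, and the right side of (13) equals $(Ku(t+\tau))_i$.*

**Proof.** For $0<r\le\tau$, the integral operator with kernel $\partial_\xi\gamma_i(\cdot,\cdot,r,\pm l)$ is diagonal in the basis $(\varphi_n)$. Its norm is at most
$$h(r)=l^{-1/2}e^{\lambda\tau}\sum_m\big(|k_{1m}|+|k_{2m}|\big)\,b_me^{-b_m^2r}.$$
Since $k_i\in L^2$, the Cauchy–Schwarz inequality gives
$$\int_0^\tau h(r)\,dr\le C\sum_m\frac{|k_{1m}|+|k_{2m}|}{b_m}<\infty.\tag{17}$$
As $g$ is bounded on $[t,t+\tau]$, the integrals converge absolutely.

Next, integrating (7) gives
$$u_{nm}(t+\tau)=e^{(\lambda-\mu_{nm})\tau}u_{nm}(t)+\int_0^\tau e^{(\lambda-\mu_{nm})(\tau-s)}\big[-\phi_m'(l)g_{1n}+\phi_m'(-l)g_{2n}\big](t+s)\,ds.$$
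Multiply by $k_{im}$ and sum over $m$, using (17) to exchange sum and integral. The left side becomes the $n$th coefficient of $(Ku(t+\tau))_i$. The right side becomes the $n$th coefficient of the right side of (13). ∎

The closed-loop problem is therefore to solve $\Sigma(\lambda,g)$ on $[0,\infty)$ with
$$u(0)=u_0,\qquad g=v_0\ \text{ on }[0,\tau],\qquad g=Ku\ \text{ on }[\tau,\infty).\tag{18}$$
The kernels $\gamma_i$ play no further part in the proof.

**Lemma 3.** *Let $\kappa\in\mathbb R$, $J=[t_0,t_1]$, $f\in X$ and $g\in H^1(J;Y)$. Then $\Sigma(\kappa,g)$ has a unique solution on $J$ with $u(t_0)=f$, and*
$$\max_J\|u\|^2+\int_J(t-t_0)\|u_t\|^2dt\le C\big(\|f\|^2+\|g\|_{H^1(J;Y)}^2\big),\tag{19}$$
*where $C$ depends only on $L,l,\kappa$ and $t_1-t_0$.*

**Proof.** Uniqueness follows from (7). After shifting time and multiplying $u$ and $g$ by $e^{-\kappa t}$, we may assume $t_0=0$ and $\kappa=0$. Define the harmonic lifting
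$$\Lambda g=\sum_n\Big(g_{1n}\frac{\sinh (a_n(l+y))}{\sinh (2a_nl)}+g_{2n}\frac{\sinh (a_n(l-y))}{\sinh (2a_nl)}\Big)\varphi_n(x).$$
Both quotients lie in $[0,1]$, so $\Lambda:Y\to X$ is bounded. By (5), $\Lambda g\in Z$, $\Delta\Lambda g=0$ and $\Gamma\Lambda g=g$.

Put $F=-\Lambda g_t$. We seek $u=\Lambda g+c$, where $c=\sum c_{nm}\varphi_n\phi_m$ is defined by
$$\dot c_{nm}+\mu_{nm}c_{nm}=F_{nm},\qquad c(0)=f-\Lambda g(0).$$
Fix $n,m$, omit these indices, and write $\nu=\mu_{nm}\ge\mu$. Then
$$\frac d{dt}\big[(1+t\nu)c^2\big]+t\big(\dot c^2+\nu^2c^2\big)=tF^2+2cF-\nu c^2\le\Big(t+\frac1\mu\Big)F^2.$$
Integrating in time and summing over $n,m$ gives
$$\sum_{n,m}\Big[\max_Jc_{nm}^2+\int_Jt\big(\dot c_{nm}^2+\mu_{nm}^2c_{nm}^2\big)dt\Big]\le C\Big(\|c(0)\|^2+\int_J\|F\|^2dt\Big).\tag{20}$$

Hence $c\in C(J;X)$ and $\sqrt t\,c_t\in L^2(J;X)$. Moreover, $\sum\mu_{nm}^2c_{nm}^2(t)<\infty$ for almost every $t$. At such times each series $\sum_mc_{nm}\phi_m$ converges in $H^2(-l,l)$. Thus $c(t)\in Z$, $\Gamma c=0$ and $c_t=\Delta c+F$ almost everywhere, and $u=\Lambda g+c$ solves $\Sigma(0,g)$. Finally, (19) follows from (20) and $\max_J\|g\|\le C\|g\|_{H^1(J;Y)}$. ∎

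Let $N=\|u_0\|^2+\|v_{10}\|_{H^1}^2+\|v_{20}\|_{H^1}^2$. The next proposition applies Lemma 3 on two overlapping intervals.

**Proposition 1.** *Under the hypotheses of Theorem 1, the closed-loop system has a unique solution. The function $w=Tu$ solves $\Sigma(0,0)$ on $[\tau,\infty)$, and*
$$\max_{[0,\tau]}\|u\|^2+\int_\tau^{2\tau}\|w_t\|^2dt\le CN.\tag{21}$$

**Proof.** Since $v_0\in H^1(0,\tau;Y)$, Lemma 3 gives a solution $u$ of $\Sigma(\lambda,v_0)$ on $[0,\tau]$ with $u(0)=u_0$ and
$$\max_{[0,\tau]}\|u\|^2+\int_{\tau/2}^\tau\|u_t\|^2dt\le CN.$$
By Lemma 2 with $t=0$, condition (15) says precisely that $v_0(\cdot,\tau)=Ku(\tau)$. Therefore
$$z(t)=\begin{cases}v_0(\cdot,t)-Ku(t),&\tau/2\le t\le\tau,\\0,&t\ge\tau,\end{cases}$$
has no jump at $\tau$. It belongs to $H^1(\tau/2,\infty;Y)$, with squared norm at most $CN$.

Applying Lemma 3 on each interval $[\tau/2,t_1]$, we obtain a solution $w$ of $\Sigma(0,z)$ on $[\tau/2,\infty)$ with $w(\tau/2)=Tu(\tau/2)$. Take $J=[\tau/2,2\tau]$ in (19). The weight $t-\tau/2$ is at least $\tau/2$ on $[\tau,2\tau]$, so (21) holds.

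On $[\tau/2,\tau]$, Lemma 1 shows that $Tu$ solves the same problem as $w$. Hence $w=Tu$ there. We may thus extend $u$ and $g=v_0$ beyond $\tau$ by setting
$$u=T^{-1}w,\qquad g=z+Ku\qquad\text{on }[\tau/2,\infty).$$
By Lemma 1, $u$ solves $\Sigma(\lambda,g)$ on $[\tau/2,\infty)$, and hence on $[0,\infty)$. Since $z=0$ on $[\tau,\infty)$, (18) holds. This proves existence.

Any solution of (18) is determined on $[0,\tau]$ by (7). On $[\tau,\infty)$, its image $Tu$ solves $\Sigma(0,0)$ by Lemma 1, and so is determined by $Tu(\tau)$. This proves uniqueness. ∎

**Proof of Theorem 1.** Take the solution of Proposition 1. For $t\ge\tau$, (7) gives $w_{nm}(t)=e^{-\mu_{nm}(t-\tau)}w_{nm}(\tau)$. In particular,
$$\int_\tau^\infty\|w_x\|^2dt=\sum_{n,m}\frac{a_n^2}{2\mu_{nm}}w_{nm}^2(\tau)\le\frac12\|w(\tau)\|^2\le CN.\tag{22}$$
For $t\ge\tau$, set
$$E(t)=\|w(t)\|^2+\int_t^{t+\tau}\big(\|w(r)\|^2+\|w_x(r)\|^2+\|w_t(r)\|^2\big)dr.$$
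By (21) and (22), $E(\tau)\le CN$. By Parseval's identity, $E(t)$ is a sum over $n,m$ of nonnegative multiples of $e^{-2\mu_{nm}(t-\tau)}$. Therefore
$$E(t)\le e^{-2\mu(t-\tau)}E(\tau)\le CNe^{-2\mu t}.$$

On $[\tau,\infty)$ we have $u=T^{-1}w$ and $g=KT^{-1}w$. The operator $KT^{-1}$ integrates in $y$ against two fixed $L^2$ functions, so it is bounded and commutes with $\partial_x$ and $\partial_t$. By (4), the left side of (16) is at most $CE(t)$. This proves (16) for $t\ge\tau$.

The signal $g$ is $H^1$ in $(x,t)$ on each side of $t=\tau$, and its two traces there agree. Hence $g$ is $H^1$ on $(-L,L)\times(0,t_1)$ for every $t_1$. Continuity of translations gives $v_i\in C([0,\infty);H^1(\mathcal D_2))$. For $0\le t\le\tau$,
$$\|v(t)\|_{H^1}^2\le\|v(0)\|_{H^1}^2+\|v(\tau)\|_{H^1}^2\le CN.$$
Together with (21), this proves (16) on $[0,\tau]$.

Finally, let $u=e^{-\mu t}T^{-1}(\varphi_1\phi_1)$ and $g=Ku$ for all $t\ge0$. By Lemmas 1 and 2, this is a nonzero closed-loop solution whose initial data satisfy the hypotheses. Since $\|u(t)\|^2=e^{-2\mu t}\|u(0)\|^2$, the rate $2\mu$ cannot be improved. ∎

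**Remark 2.** Uniqueness also holds among weak solutions, for which one asks only that $u\in C([0,\infty);X)$, that $g$ be measurable and locally bounded, and that (7) hold in integrated form. Fix $\delta\in(0,\tau]$ with $q=2\int_0^\delta h<1$, which is possible by (17). Suppose two such solutions with the same initial data have the same $g$ up to time $t+\tau$. By (7) they have the same $u$ up to that time. Then (13) bounds the supremum of the difference of the two signals on $[t+\tau,t+\tau+\delta]$ by $q$ times itself. The difference therefore vanishes there, and induction from $t=0$ finishes the argument.

**Remark 3.** Two steps of [1] that are bypassed here do not hold as written, whichever signs are used.

First, the proof of [1, Lemma 2] takes $\sum_mb_m^2k_{1m}^2$ to be finite. This sum diverges, because $k_1(l)=-\lambda l/2\ne0$. Estimate (17) needs only $k_i\in L^2$.

Second, the actuator transformation [1, (30)] is unbounded in the norms of [1, Proposition 2]. It sends $u=\varphi_n\phi_1$, $v=0$ to $-k_{11}e^{(\lambda-\mu_{n1})s}\varphi_n(x)$. Here $k_{11}<0$ by (8), so the $H^1(\mathcal D_2)$ norm of this function tends to infinity with $n$. This is why Proposition 1 differentiates $v_0-Ku$ only for $t\ge\tau/2$.

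## 4 Example

Take $L=l=\tau=1$ and $\lambda=7$, the values simulated in [1]. For the law (13), Theorem 1 gives (16) with $\beta_1=\pi^2$. The printed law behaves differently.

**Proposition 2.** *For these parameters, reverse the signs of the last two terms of (13). The resulting closed loop has a smooth solution that satisfies all the compatibility conditions of [1] and grows like $e^{\sigma t}$ with $\sigma>2$.*

**Proof.** For $0\le\omega\le\pi/2$, put $\chi(y)=\cos\omega y$ and $\sigma=7-\pi^2/4-\omega^2>2$. Then $u=e^{\sigma t}\varphi_1(x)\chi(y)$ solves $\Sigma(7,g)$ with $g_1=g_2=e^{\sigma t}\varphi_1\cos\omega$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(-1,1)$, and set $S\chi=\sum_me^{-b_m^2}\langle\chi,\phi_m\rangle\phi_m$. The first term of (13) equals
$$e^{\sigma(t+1)}e^{\omega^2}\langle k_i,S\chi\rangle\varphi_1.$$
By Lemma 2, the law with reversed signs is twice this term minus $(Ku(t+1))_i$. The functions $\chi$ and $S\chi$ are even, and $k_2(\xi)=k_1(-\xi)$. Both control equations $g_i(t+1)=U_i(\cdot,t)$ therefore reduce to
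$$\Phi(\omega):=\cos\omega+\big\langle k_1,\ \chi-2e^{\omega^2}S\chi\big\rangle=0.$$

By (8), $k_1(\xi)\le-\frac74(1+\xi)\le0$. At $\omega=\pi/2$ we have $\chi=\phi_1$ and $e^{\omega^2}S\chi=\chi$, so $\Phi(\pi/2)=-\langle k_1,\phi_1\rangle>0$. At $\omega=0$ we have $\chi=1$ and
$$|S\chi|\le\frac4\pi\sum_{m\ge1}e^{-2m}<\frac14,$$
so
$$\Phi(0)\le1+\frac12\int_{-1}^1k_1\,d\xi\le1-\frac74<0.$$
Since $\Phi$ is continuous, it has a zero. For that $\omega$, the pair $(u,g)$ is a smooth closed-loop solution up to $t=0$, so its initial data satisfy every compatibility condition. ∎

## 5 Conclusion

With its sign corrected, the controller of [1] is the bilateral feedback of [8] applied to the state one delay interval ahead. The closed loop therefore becomes the Dirichlet heat equation after time $\tau$, up to a fixed Volterra transformation. The compatibility condition removes the only possible jump in the boundary signal. Two applications of one energy inequality then give well-posedness and the $L^2\times H^1\times H^1$ estimate at the optimal rate. Unequal and variable delays are not treated here.
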